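# The Limits of Loss Entropy: Linear Lower Bounds and Near-Optimal Conditional Bounds for VC Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss-entropy bounds of Dong et al. (2024) control generalization with high probability through the Rényi entropy, of order $\alpha<1$, of the losses on a supersample. We study how far such bounds can go in realizable binary classification, with a countable domain, $n$ training examples and VC dimension $d$. For every nontrivial VC class, the minimax loss entropy is $n\psi(\alpha)$ up to a term logarithmic in $n$, where $\psi(\alpha)>0$ is explicit and independent of the class. Even after tuning $\alpha$, the fast-rate bound misses the optimal PAC rate by a logarithmic factor when $d\ge2$. Conditioning on the supersample and the learner's seed removes the dependence on $n$. For every class and order, we construct a randomized interpolating learner with conditional loss entropy $O(d\log^2(2/\alpha))$. For $d\ge2$ and large $n$, some classes force $\Omega(d\log(2/\alpha))$ on every interpolating learner. A refinement of the upper bound shows that this lower bound has the right order in each of $d$ and $\alpha$ when the other is fixed.

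## 1 Introduction

The supersample framework of Steinke & Zakynthinou (2020) measures overfitting by what a learner reveals about the selection of its training set. Later work applies this idea to the losses alone (Hellström & Durisi, 2022; Wang & Mao, 2023). Dong et al. (2024) go further and obtain high-probability bounds from the unconditional entropy of the losses. Their argument takes a union bound over a typical set, whose size is governed by Rényi entropy of order below one.

VC classes are a natural test for these bounds, since their optimal realizable risk is known to be of order $(d+\log(1/\delta))/n$ at confidence $1-\delta$ (Hanneke, 2016). Hanneke & Wang (2026) recently constructed a learner with evaluated conditional mutual information (eCMI) $O(d)$, which gives the optimal rate in expectation. Their proof bounds a conditional Shannon entropy one coordinate at a time. This approach does not extend to orders below one, where entropy is not subadditive and can be dominated by exponentially unlikely training sets.

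We study both the unconditional and the conditional entropy at every order in $(0,1)$. All results concern realizable classification on countable domains. Our contributions are the following.

- We find the exact linear growth rate of the minimax unconditional loss entropy of every nontrivial VC class (Theorem 1). For $d\ge2$, no choice of learner and order makes the fast-rate bound of Dong et al. minimax optimal (Theorem 2).

- Our main result is a randomized interpolating learner whose loss entropy, given the supersample and the seed, is $O(d\log^2(2/\alpha))$ for every $n$ (Theorem 3). On countable domains, this extends the bound of Hanneke & Wang from order one to every positive order. It also recovers the optimal high-probability rate from a loss-entropy bound.

- We give classes on which every interpolating learner has conditional loss entropy $\Omega(d\log(2/\alpha))$, for $d\ge2$ and $n\ge10d/\alpha^2$ (Theorem 4). The construction is therefore optimal up to one factor of $\log(2/\alpha)$.

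## 2 Preliminaries

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $\alpha\in(0,1)$ and $\lambda=1-\alpha$.

**Realizable Learning**

Let $\mathcal X$ be countable and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $1\le d<\infty$. Its dual VC dimension $d^*$ satisfies $d^*<2^{d+1}$ (Assouad, 1983). The class is *nontrivial* if two of its concepts agree at one point and disagree at another. A sample or distribution is *realizable* if one concept in $\mathcal H$ supplies its labels.

A learner outputs a classifier $W=\mathcal A(S,\xi)$ from a sample $S$ of size $n$ and an independent seed $\xi$. It is *interpolating* if it always classifies a realizable $S$ correctly, and *proper* if $W\in\mathcal H$. We use the zero-one loss $\ell$ and write $L(W)$ for the risk under the data distribution $\mu$.

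**Supersample Setting**

Let $\tilde S=(Z_{i,b})_{i\in[n],b\in\{0,1\}}$ have i.i.d. entries from $\mu$. Let $U$ be an independent uniform element of $\{0,1\}^n$. The training examples are $S_i=Z_{i,U_i}$, and the remaining entries form the test sample. The training sample, the test sample, $U$ and $\xi$ are mutually independent. The loss table and the loss differences are
$$R=(\ell(W,Z_{i,b}))_{i,b},\qquad R_\Delta=(R_{i,1}-R_{i,0})_i .$$

**Loss Entropy**

Rényi entropy and its conditional version (Hayashi, 2011) are
$$H_\alpha(R)=\frac1\lambda\log\sum_r\mathbb P(R=r)^\alpha,\qquad H_\alpha(R\mid\tilde S,\xi)=\frac1\lambda\log\mathbb E\sum_r\mathbb P(R=r\mid\tilde S,\xi)^\alpha .$$
By concavity, the second is at most the first. Both have the form $\lambda^{-1}\log\mathbb E[p(R)^{-\lambda}]$, so they are nonincreasing in $\alpha$ and dominate the corresponding Shannon entropies. Applying a function to $R$ increases neither.

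For an interpolating learner, Theorem 5 of Dong et al. (2024), with $\kappa=1$ and $\gamma\in(0,1)$, bounds the test error with probability $1-\delta$ by
$$\frac{2}{\gamma\log2}\cdot\frac{H_\alpha(R)+\lambda^{-1}\log(1/\delta)+\log(4/\delta)}{n}.\tag{1}$$
Their square-root bound uses $H_\alpha(R_\Delta)$ instead.

## 3 Main Theorems

We first determine the limits of the unconditional entropy and then turn to its conditional version. Proofs are in the appendix.

### 3.1 Unconditional Bounds

Define
$$\psi(\alpha)=\frac1\lambda\log\max_{0\le\epsilon\le1}\Big[(1-\epsilon)^{2\alpha}+2^\lambda\epsilon^\alpha(1-\epsilon)^\alpha\Big].\tag{2}$$
The bracket is $1+2^\lambda\epsilon^\alpha-O(\epsilon)$ near zero, so $\psi(\alpha)>0$.

**Theorem 1.** *For every nontrivial class, every $n$ and every $\alpha$,*
$$n\psi(\alpha)-\frac{\log2}{\lambda}\le\inf_{\mathcal A}\sup_\mu H_\alpha(R_\Delta)\le\inf_{\mathcal A}\sup_\mu H_\alpha(R)\le n\psi(\alpha)+\frac{(d+2)\log(2n+1)}{\lambda}.$$
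*Here $\mathcal A$ ranges over all learners and $\mu$ over realizable distributions. Every proper interpolating learner satisfies the upper bound.*

For example, $\psi(1/2)=2\log\frac{1+\sqrt3}{2}\approx0.624$. At this order, the worst-case value of (1) exceeds one for all large $n$, whichever learner is used. Yet the hard distribution has only two support points, and on it every interpolating learner has zero risk except with exponentially small probability.

Letting the order depend on $n$ and $\mu$ helps, but not enough.

**Theorem 2.** *Let $d\ge2$, $\delta\in(0,1)$ and $k=d+\log(1/\delta)\le n$. For every learner there is a realizable distribution such that*
$$\inf_{\alpha\in(0,1)}\Big\{H_\alpha(R_\Delta)+\frac1\lambda\log\frac1\delta\Big\}\ge\frac{k}{32}\log\frac nk .$$

Thus (1) exceeds the optimal rate $k/n$ by a factor of order at least $\log(n/k)$.

### 3.2 Conditional Bounds

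The conditional entropy supports a bound of the same form as (1). The following is a simple variant of known single-draw arguments (Esposito et al., 2021; Hellström & Durisi, 2022).

**Proposition 1.** *Let the learner be interpolating and $\mu$ realizable, and let $K$ count the test errors. Then $\mathbb E\,2^{\lambda K}\le\exp(\lambda H_\alpha(R\mid\tilde S,\xi))$. Moreover, with probability at least $1-\delta$,*
$$L(W)\le\frac{H_\alpha(R\mid\tilde S,\xi)+\lambda^{-1}\log(1/\delta)}{n\log2}.$$

Our main theorem makes this entropy independent of the sample size.

**Theorem 3.** *For every class, every $n$ and every $\alpha$, there is a randomized interpolating learner such that*
$$H_\alpha(R\mid\tilde S,\xi)\le Cd\,\log\frac2\alpha\cdot\min\Big\{\log\frac2\alpha,\ d^*+1\Big\}$$
*for every realizable distribution. The bound also holds when $\tilde S$ is any fixed realizable supersample.*

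Taking $\alpha=1/2$ in Theorem 3 and Proposition 1 gives one learner with $L(W)\le C(d+\log(1/\delta))/n$ at every confidence level. This learner also has eCMI $O(d)$, because
$$I(R;U\mid\tilde S)\le I(R;U\mid\tilde S,\xi)=H(R\mid\tilde S,\xi)\le H_{1/2}(R\mid\tilde S,\xi).$$
Conditioning on the supersample is essential: the proof of Theorem 1 gives the same lower bound when we condition on the seed alone.

The proof of Theorem 3 uses a coding principle. To bound entropy of order $\alpha$, we may reveal a random fraction of the selectors, proportional to $\alpha$, to the decoder at no cost. Our learner averages classifiers trained on much smaller subsamples, so the decoder can estimate its votes accurately. It corrects these votes using a few difficult training examples, which the decoder can locate within a short list. Finally, it rounds the votes at random thresholds, so accurate estimates determine almost all of its losses.

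#### 3.2.1 Optimality

**Theorem 4.** *Let $d\ge2$ and $n\ge10d/\alpha^2$. There is a finite class of VC dimension $d$ such that every interpolating learner has a realizable distribution with*
$$H_\alpha(R\mid\tilde S,\xi)\ge c\,d\log\frac2\alpha .$$

Consider the minimax conditional loss entropy of interpolating learners, in the worst case over $n$ and over classes of dimension $d\ge2$. By Theorems 3 and 4, it is $\Theta(d)$ for each fixed $\alpha$. Since $d^*<2^{d+1}$, it is also $\Theta(\log(2/\alpha))$ for each fixed $d$.

## 4 Related Works

The **information complexity of VC learning** was bounded by $O(d\log n)$ by Steinke & Zakynthinou (2020). Grünwald et al. (2021) and Hellström & Durisi (2022) developed related high-probability bounds. Haghifam et al. (2021) obtained CMI $O(k)$ from stable compression schemes of size $k$, but a recent preprint shows that such schemes need not exist with $k=O(d)$ (arXiv:2612.23478). The closest result to Theorem 3 is that of Hanneke & Wang (2026). Their learner has expected training error $O(d/n)$ and Shannon loss entropy $O(d)$, given the supersample and the seed.

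Bounds using **Sibson information** were developed by Esposito et al. (2021). For a fixed supersample and seed, the entropy of $R$ of order $\alpha$ equals the Sibson information of order $1/\alpha$ between $U$ and $R$. Theorem 3 therefore concerns every finite Sibson order above one.

Our **construction** borrows several ideas. Its base learner is the majority of three of Aden-Ali et al. (2024), and its three-stage vote follows Schapire (1990). The minimax choice of committees and their sparsification follow Freund (1995) and Moran & Yehudayoff (2016). Soloff et al. (2024) use bagging for stability, and Impagliazzo et al. (2022) use random thresholds for replicability. The coding principle rests on Shearer's inequality in the form used by Gavinsky et al. (2015). The distributions in Appendix B are classical (Blumer et al., 1989; Ehrenfeucht et al., 1989).

## 5 Conclusion

At any fixed order below one, the minimax unconditional loss entropy grows at the same linear rate for all nontrivial VC classes. Conditioning on the supersample and the seed reduces it to $O(d)$, which suffices for optimal PAC rates. Our learner is improper, depends on $\alpha$, and is not claimed to be efficient. We leave open whether $O(d\log(2/\alpha))$ is attainable uniformly in both parameters.

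# Appendix

## A Prerequisite Lemmas

**Lemma 1** (known results). *For a binary class of VC dimension at most $d$, with $d\ge1$, the following hold.*

- *(a) (Sauer–Shelah) The class induces at most $\sum_{j\le d}\binom kj\le(k+1)^d$ patterns on $k$ points.*
- *(b) (Blumer et al., 1989) Every finitely supported realizable distribution has a set of at most $C_0d$ examples in its support such that every concept consistent with them has risk at most $1/30$. Here $C_0$ is absolute.*
- *(c) (Vershynin, 2018, Theorem 8.3.23) For $k$ i.i.d. points, the expected supremum over the class of the deviation between empirical and true means is at most $C\sqrt{d/k}$.*
- *(d) (Aden-Ali et al., 2024) Run any fixed proper interpolating rule on three independent samples of size $m\ge1$ from a realizable distribution. The majority of the three outputs has expected risk at most $Cd/m$.*

A *position* is a pair $a=(i,b)\in[n]\times\{0,1\}$, and $i$ is its *row*.

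**Lemma 2.** *Let $E$ be an event determined by $U$, with probability $e^{-t}$. Let $J$ be a finite-valued random variable that is independent of $U$ and determines a set of rows $I$. Put $Y=(J,U_I)$.*

*(a) If $\mathbb P(i\in I)\le\eta$ for all $i$, then every positive function $\varphi$ satisfies*
$$\log\mathbb E\varphi(Y)\ge\mathbb E[\log\varphi(Y)\mid E]-\eta t.$$

*(b) If the values $g(a)\in[0,1]$ are functions of $Y$ and vanish on the rows in $I$, then*
$$\mathbb E\Big[\sum_ag(a)\Bigm|E\Big]\le4\,\mathbb E\Big[\sum_ig(i,U_i)\Bigm|E\Big]+4t.$$

*Proof.* (a) Let $P$ be the law of $U$ and $Q$ its law given $E$. The numbers $t_i=\log2-H_Q(U_i\mid U_{<i})$ are nonnegative and sum to $t$. For fixed $I$,
$$\mathrm{KL}(Q_I\|P_I)=\sum_{i\in I}\big(\log2-H_Q(U_i\mid U_{I\cap[i-1]})\big)\le\sum_{i\in I}t_i .$$
Averaging over $J$, the law of $Y$ given $E$ has divergence at most $\eta t$ from its unconditional law. The Donsker–Varadhan inequality gives the claim.

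(b) Since $e^{-y}\le1-y/2$ on $[0,1]$,
$$\tfrac12\big(e^{-g(i,0)}+e^{-g(i,1)}\big)\le e^{-(g(i,0)+g(i,1))/4}.$$
Given $Y$, the selectors outside $I$ are independent and uniform. Hence $F=\frac14\sum_ag(a)-\sum_ig(i,U_i)$ satisfies $\mathbb Ee^F\le1$. Thus $\mathbb E[e^F\mid E]\le e^t$, and Jensen's inequality gives $\mathbb E[F\mid E]\le t$. $\square$

## B Proof of the Unconditional Bounds

### B.1 Proof of Theorem 1

*Lower bound.* Choose two concepts with a common label $y_0$ at $x_0$ and different labels at $x_1$. For $j\in\{0,1\}$, let $\mu_j$ put mass $1-\epsilon$ on $(x_0,y_0)$ and mass $\epsilon$ on $(x_1,j)$.

Suppose every training input is $x_0$. For each seed, exactly one $j$ satisfies
$$\ell(W,(x_1,j))\ne\ell(W,(x_0,y_0)).$$
Fix a $j$ for which this holds with probability at least $1/2$ over the seed, and call those seeds good. Under $\mu_j$, let $E$ be the event that the seed is good and every training input is $x_0$. Then $\mathbb P(E)\ge(1-\epsilon)^n/2$.

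Given $E$ and the seed, the coordinates of $R_\Delta$ are independent. Each equals $0$ with probability $1-\epsilon$ and each of $\pm1$ with probability $\epsilon/2$. For every good seed, therefore,
$$\sum_r\mathbb P(R_\Delta=r\mid\xi)^\alpha\ge(1-\epsilon)^{\alpha n}\big[(1-\epsilon)^\alpha+2^\lambda\epsilon^\alpha\big]^n .$$
Choose $\epsilon$ to attain the maximum in (2). Averaging over seeds and using concavity gives $\sum_r\mathbb P(R_\Delta=r)^\alpha\ge\frac12e^{\lambda n\psi(\alpha)}$.

*Upper bound.* The middle inequality holds because $R_\Delta$ is a function of $R$. For the last one, take a proper interpolating learner and list the training and test examples in $2n$ slots.

Fix $k$ slots. By exchangeability and Lemma 1(a), the probability that some concept errs on exactly these slots is at most $(2n+1)^d/\binom{2n}k$. A possible table with $k$ ones specifies the $k$ erroneous test slots and also $k$ selectors. Since $U$ is independent of the two samples and the seed, the table has probability at most $2^{-k}(2n+1)^d/\binom{2n}k$. There are at most $2^k\binom nk$ such tables.

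Put $\epsilon=k/(2n)$. Since $k$ is a mode of $\mathrm{Bin}(2n,\epsilon)$, we have $\binom{2n}k^{-1}\le(2n+1)\epsilon^k(1-\epsilon)^{2n-k}$. The contribution of these tables to $\sum_r\mathbb P(R=r)^\alpha$ is thus at most
$$(2n+1)^{d+1}\binom nk\big[2^\lambda\epsilon^\alpha(1-\epsilon)^\alpha\big]^k\big[(1-\epsilon)^{2\alpha}\big]^{n-k}\le(2n+1)^{d+1}e^{\lambda n\psi(\alpha)}.$$
Summing over $0\le k\le n$ completes the proof. $\square$

### B.2 Proof of Theorem 2

If $\mathbb P(E)\ge\delta$, then $\mathbb P(R_\Delta=r)\ge\delta\,\mathbb P(R_\Delta=r\mid E)$. Hence, for every $\alpha$, the expression in the theorem is at least the Shannon entropy of the law of $R_\Delta$ given $E$.

Suppose first that $\log(1/\delta)\ge d$. Use the distribution and event of B.1 with $\epsilon=\log(1/\delta)/(4n)\le1/4$. Since $\delta\le e^{-2}$,
$$\mathbb P(E)\ge\tfrac12e^{-2n\epsilon}=\tfrac12\sqrt\delta\ge\delta.$$
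The entropy given $E$ is at least $n\epsilon\log(1/\epsilon)\ge(k/8)\log(n/k)$.

Otherwise $k<2d$, and we take $E$ to be the whole space. Choose shattered points $x_0,\dots,x_{d-1}$. Give each of $x_1,\dots,x_{d-1}$ mass $1/n$ and an independent uniform label. Put the remaining mass on $x_0$, with a fixed label. Let $D\le k/n$ be the mass of the points whose loss differs from the loss at $x_0$.

Each $x_j$ with $j\ge1$ is absent from $S$ with probability at least $1/4$, and its label is then independent of $W$. Some labeling therefore has $\mathbb ED\ge(d-1)/(8n)$. Given $(S,\xi,U)$, the vector $R_\Delta$ determines the $n$ independent test losses, each of entropy at least $D\log(1/D)$. Consequently,
$$H(R_\Delta)\ge n\,\mathbb E[D]\log\frac nk\ge\frac{d-1}8\log\frac nk\ge\frac k{32}\log\frac nk.\qquad\square$$

The same averaging, applied to the mass of misclassified points, shows that for $n\ge d\ge2$ every learner has a realizable distribution with
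$$\mathbb EL(W)\ge\frac{d-1}{8n}.\tag{3}$$

## C Proof of the Conditional Upper Bounds

### C.1 Proof of Proposition 1

For an interpolating learner, a table with $K$ ones determines $K$ selectors. Its probability $p(R)$ given $(\tilde S,\xi)$ is thus at most $2^{-K}$. Hence
$$e^{\lambda H_\alpha(R\mid\tilde S,\xi)}=\mathbb E\,p(R)^{-\lambda}\ge\mathbb E\,2^{\lambda K}=\mathbb E\big(1+(2^\lambda-1)L(W)\big)^n\ge\mathbb E\,2^{\lambda nL(W)}.$$
The last step uses convexity of $y\mapsto2^{\lambda y}$ on $[0,1]$. Markov's inequality finishes the proof. $\square$

### C.2 Construction of the Learner

The rest of this appendix proves Theorem 3. By monotonicity in the order, we may assume $\alpha\le1/2$.

Let $\eta\le\eta_0$ be the reciprocal of an integer, where $\eta_0$ is a sufficiently small absolute constant. No constant below depends on $\eta$, which is chosen in C.5. Set
$$s=\eta^{-4},\qquad m=\lfloor\eta^5n/3\rfloor .$$

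Fix a map $\mathrm{ERM}$ from finite realizable sets of examples to consistent concepts. A *bag* $J$ consists of three independent uniform sequences $J^1,J^2,J^3\in[n]^m$. For a set $T$ of examples with $T\cup S$ realizable, let $h_{T,J}$ be the majority of the three concepts $\mathrm{ERM}(T\cup S_{J^l})$. Define
$$f_T(z)=\mathbb E_J\,\ell(h_{T,J},z).$$
Whenever a set of indices or positions is used as $T$, it stands for the corresponding examples. For a suitable absolute constant $C_1\ge3$,
$$\sum_{i=1}^nf_T(S_i)\le N:=C_1d\eta^{-5}.\tag{4}$$
Indeed, if $m\ge1$, apply Lemma 1(d) to the empirical distribution of $S$ and the subclass consistent with $T$, and use $n/m\le6\eta^{-5}$. If $m=0$, then $n<3\eta^{-5}$.

**Lemma 3.** *There is a positive integer $M\le C\min\{\log(1/\eta),d^*+1\}$ with the following property. For every realizable $S$ and every $B\subseteq[n]$ with $|B|\le20N$, there are sets $T_1,\dots,T_M\subseteq B$, each of size at most $C_0d$, such that*
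$$\frac1M\sum_{j=1}^Mf_{T_j}(S_i)\le0.1$$
*for all but at most $d$ indices $i\in B$.*

We call these sets a *committee* for $B$.

*Proof.* Assume $B$ is nonempty. For any distribution on $B$, Lemma 1(b) gives a set $T\subseteq B$ of size at most $C_0d$ such that all three constituents of every $h_{T,J}$ have risk at most $1/30$. Their majority has risk at most $1/20$. By the finite minimax theorem, some distribution $\nu$ on subsets of $B$ of size at most $C_0d$ satisfies
$$\mathbb E_{T\sim\nu}f_T(S_i)\le0.05\qquad\text{for all }i\in B.$$

Draw $T_1,\dots,T_M$ independently from $\nu$. By Hoeffding's inequality, the expected number of exceptional indices is at most $20Ne^{-M/200}$. This is at most $d$ for some $M\le C\log(1/\eta)$.

For the other bound, also draw independent bags $J_1,\dots,J_M$. Consider the functions $(T,J)\mapsto\ell(h_{T,J},S_i)$, indexed by $i\in B$. Any $k$ arguments involve at most $3k$ concepts, so these functions induce at most $2\sum_{j\le d^*}\binom{3k}j$ patterns on them. Their VC dimension is therefore at most $C(d^*+1)$. Lemma 1(c), followed by Jensen's inequality over the bags, gives
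$$\mathbb E\max_{i\in B}\Big|\frac1M\sum_jf_{T_j}(S_i)-\mathbb E_\nu f_T(S_i)\Big|\le C\sqrt{\frac{d^*+1}M}.$$
This is at most $0.05$ for some $M\le C(d^*+1)$. Use the smaller of the two choices of $M$. $\square$

The learner proceeds as follows, choosing committees by a fixed deterministic rule. The size condition of Lemma 3 follows from (4).

1. Set $v_0=f_\varnothing$ and $B_1=\{i:v_0(S_i)>0.1\}$.
2. Choose a committee $T_1,\dots,T_M$ for $B_1$, and let $v_1$ be the average of its functions $f_{T_j}$. Set $B_2=B_1\cup\{i:v_1(S_i)>0.1\}$.
3. Choose a committee $T_{M+1},\dots,T_{2M}$ for $B_2$, with average $v_2$. Let $T_{2M+1}\subseteq B_2$ consist of the at most $2d$ exceptional indices of the two committees.
4. Set $v=(v_0+v_1+v_2)/3$. The seed consists of independent thresholds $\xi_x\sim\mathrm{Unif}[0.45,0.55]$, one for each $x\in\mathcal X$. If $x$ occurs in $T_{2M+1}$, output its training label. Otherwise output $\mathbf 1\{v(x,0)>\xi_x\}$.

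For $i\notin T_{2M+1}$, two of the three votes at $S_i$ are at most $0.1$. They are $v_1,v_2$ on $B_1$, $v_0,v_2$ on $B_2\setminus B_1$, and $v_0,v_1$ elsewhere. Thus
$$v(S_i)\le0.4\qquad\text{for }i\notin T_{2M+1}.\tag{5}$$
Since $v(x,0)+v(x,1)=1$, the learner interpolates.

### C.3 Estimating the Votes

Fix a realizable supersample $(z_a)$ and write $v(a)=v(z_a)$, and likewise for $v_0,v_1$. Choose one representative position for each distinct example. The *transcript* $V$ is the binary string made of two parts:

- the *set coordinates*, which list the indicator vectors of $\{(i,U_i):i\in T_j\}$ for $j=1,\dots,2M+1$, in this order;
- the *loss coordinates*, which list the losses at the representative positions.

The transcript is a function of $(U,\xi)$ and determines $R$. Its set coordinates do not depend on $\xi$.

Draw fresh independent bags $J_1,\dots,J_s$. Let $Y$ consist of these bags and the selectors of the rows they contain. A given row lies in a given bag with probability at most $\eta^5$, and in some bag with probability at most $\eta$. For a set $T$ of positions, put
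$$e_l(T,a)=\ell(h_{T,J_l},z_a)\,\mathbf 1\{\text{the row of $a$ is not in }J_l\}.$$
Define $\hat v_0,\hat v_1,\hat v$ by replacing each $f_T(z_a)$ with $s^{-1}\sum_le_l(T,a)$. These estimates are functions of $Y$ and the relevant set coordinates. They are defined for arbitrary values of those coordinates.

Fix $U$ and use its actual set coordinates. For $g\in\{v_0,v_1,v\}$, the estimate $\hat g(a)$ averages $s$ i.i.d. variables in $[0,1]$ whose mean lies in $[g(a)-\eta^5,g(a)]$. Writing $\mathbb E_J$ for expectation over the fresh bags,
$$\mathbb E_J(\hat g(a)-g(a))^2\le\frac1{4s}+\eta^{10}\le\eta^4.\tag{6}$$

We also need a tail bound proportional to the mean. If $\tau\in\{0.4,0.42\}$ and $v(a)\le\tau$, then
$$\mathbb P_J(\hat v(a)>\tau+0.01)\le\eta^6\,\mathbb E_J\hat v(a).\tag{7}$$
To see this, write $\hat v(a)=s^{-1}\sum_lA_l$. By symmetry, the probability is at most $3\,\mathbb E_J[A_1\mathbf 1\{\hat v(a)>\tau+0.01\}]$. For $s\ge200$, the event implies $s^{-1}\sum_{l\ge2}A_l>\tau+0.005$. The latter event is independent of $A_1$ and has probability at most $e^{-s/20000}$ by Hoeffding's inequality. This proves (7) when $\eta_0$ is small.

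Now fix $\xi$ and a transcript $\omega$ with $\mathbb P_U(V=\omega)=e^{-t}>0$. Write $\mathbb E_\omega$ for expectation over $U$ and the bags given $V=\omega$. Define
$$G=\{a:v(a)>0.42\},\qquad\hat G=\{a:\hat v(a)>0.43\}.$$
The set $G$ depends on $U$ but not on the fresh bags.

**Lemma 4.** *For $g\in\{v_0,v_1,v\}$,*
$$\mathbb E_\omega\sum_a\hat g(a)\le4(N+t),\qquad\mathbb E_\omega|\hat G\setminus G|\le4\eta^6(N+t),\qquad\mathbb E_\omega|G|\le C(d+t).$$

*Proof.* Freeze the sets of positions at the values specified by $\omega$. Apply Lemma 2(b) to each $e_l(T,\cdot)$, using only the bag $J_l$. By (4), its expected sum over training positions is at most $N$. Averaging proves the first bound. The second follows from the first and (7) with $\tau=0.42$.

For the third, let $\chi(a)$ indicate that $\hat v(a)>0.41$ and that the row of $a$ lies in none of the bags. For $a\in G$, (6) gives
$$\mathbb P_J(\chi(a)=0)\le10^4\eta^4+\eta\le\tfrac12 .$$
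By (4), (5) and (7) with $\tau=0.4$, the expected sum of $\chi$ over training positions is at most $2d+\eta^6N$. Lemma 2(b), now with all the bags, yields
$$\mathbb E_\omega|G|\le2\,\mathbb E_\omega\sum_a\chi(a)\le8(2d+\eta^6N+t)\le C(d+t).\qquad\square$$

### C.4 Coding the Transcript

For each coordinate $k$ of an arbitrary binary string of the same length as $V$, we define weights $w_k(0),w_k(1)\in[0,1]$. They depend only on $Y$, $\xi$ and the preceding set coordinates.

**Set coordinates.** Let $D_j=\{a:\hat v_0(a)>0.05\}$ for $j\le M$, and $D_j=\{a:\max(\hat v_0(a),\hat v_1(a))>0.05\}$ for $j>M$. The coordinate for position $a$ in set $j$ has weights $(1-\eta^7,\eta^7)$ if $a\in D_j$, and $(1,0)$ otherwise.

**Loss coordinates.** For a representative $a$ with $z_a=(x,y)$, put $\theta_a=\xi_x$ if $y=0$ and $\theta_a=1-\xi_x$ if $y=1$. If $a\notin\hat G$, or if $z_a$ is an example in $T_{2M+1}$, use weights $(1,0)$. Otherwise let $\beta=\mathbf 1\{\hat v(a)>\theta_a\}$ and set
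$$w_k(\beta)=\frac1{1+20\eta},\qquad w_k(1-\beta)=\frac{e^{-|\hat v(a)-\theta_a|/\eta}}{1+20\eta}.$$
Since $\theta_a$ has density at most $10$, in either case
$$\mathbb E_{\theta_a}[w_k(0)+w_k(1)]\le1.\tag{8}$$

These weights can vanish at the correct bit, so we mix them with the true conditional probabilities. Let $\pi_k=\mathbb P_U(V_k=\omega_k\mid V_{<k}=\omega_{<k})$, with value $1/2$ after impossible prefixes. Define
$$\Gamma(\omega;Y,\xi)=\prod_k\big[(1-\eta)w_k(\omega_k)+\eta\pi_k\big].$$

**Lemma 5.** *For every $Y$, $\ \mathbb E_\xi\sum_\omega\Gamma(\omega;Y,\xi)\le1$.*

*Proof.* Fix the set coordinates and sum over the loss coordinates from last to first. Their factors sum to
$$\prod_{k\text{ a loss coordinate}}\big[(1-\eta)(w_k(0)+w_k(1))+\eta\big].$$
Distinct examples of a realizable supersample have distinct inputs, so the thresholds in this product are independent. By (8), its mean is at most one. The factors of the set coordinates do not depend on $\xi$ and define a probability distribution on those coordinates. $\square$

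**Lemma 6.** *For every $\xi$ and every transcript $\omega$ of probability $e^{-t}>0$,*
$$\mathbb E_\omega[-\log\Gamma(\omega;Y,\xi)]\le CMd\log(1/\eta)+C\eta t.$$

*Proof.* Call coordinate $k$ *missed* if $w_k(\omega_k)=0$. Its factor in $\Gamma$ is then $\eta\pi_k$. Every other factor is at least $w_k(\omega_k)\pi_k^\eta$, by the weighted AM–GM inequality and $w_k\le1$. Since $\sum_k\log(1/\pi_k)=t$,
$$-\log\Gamma\le\eta t+\sum_{k\text{ not missed}}\log\frac1{w_k(\omega_k)}+\sum_{k\text{ missed}}\Big(\log\frac1\eta+\log\frac1{\pi_k}\Big).\tag{9}$$

*Set coordinates that are not missed.* Set $j$ contributes at most $7|T_j|\log(1/\eta)+2\eta^7|D_j|$. Moreover, $|D_j|\le20\sum_a(\hat v_0(a)+\hat v_1(a))$. By Lemma 4 and $M\le C\log(1/\eta)$, the total expected contribution is at most
$$CMd\log(1/\eta)+CM\eta^7(N+t)\le CMd\log(1/\eta)+C\eta t.$$

*Loss coordinates that are not missed.* Only positions in $\hat G$ whose examples are outside $T_{2M+1}$ contribute. If the loss at such a position differs from $\beta$, then $\theta_a$ lies in the closed interval between $v(a)$ and $\hat v(a)$. For every value of the seed, the contribution is thus at most
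$$20\eta+|\hat v(a)-v(a)|/\eta .$$
By (6), this has mean at most $21\eta$ over the bags. It is also always at most $21/\eta$. Use the first estimate on $G$ and the second on $\hat G\setminus G$. By Lemma 4, the total expected contribution is at most
$$21\eta\,\mathbb E_\omega|G|+\frac{21}\eta\,\mathbb E_\omega|\hat G\setminus G|\le C(d+\eta t).$$

*Missed coordinates.* A missed coordinate has $\omega_k=1$. For a set coordinate, a miss requires a vote above $0.1$ to have an estimate at most $0.05$. For a loss coordinate, it requires $v(a)\ge0.45$ and $\hat v(a)\le0.43$. By (6), for every $U$ giving $\omega$, each miss has probability at most $2500\eta^4\le\eta^2$.

For every such $U$, the number of ones in $\omega$ is at most $CMd+|G|$. Averaging and applying Lemma 4 shows that this number is at most $C(Md+t)$. The values $\pi_k$ are fixed once $\omega$ and $\xi$ are fixed. The last sum in (9) therefore has expectation at most
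$$\eta^2\big[C(Md+t)\log(1/\eta)+t\big]\le CMd+C\eta t.$$
Adding the three estimates proves the lemma. $\square$

### C.5 Completing the Proof of Theorem 3

Fix $\xi$ and a transcript $\omega$ of probability $e^{-t}>0$. Apply Lemma 2(a) to the event $\{V=\omega\}$ and the positive function $\Gamma(\omega;\cdot,\xi)$. With Lemma 6, this gives an absolute constant $C_2$ such that
$$\log\mathbb E_Y\Gamma(\omega;Y,\xi)\ge-C_2Md\log(1/\eta)-C_2\eta t.$$
Here $Y$ has its unconditional law, which depends on neither $\omega$ nor $\xi$.

Choose $1/\eta=\lceil\max(C_2,1/\eta_0)/\alpha\rceil$. Then $C_2\eta\le\alpha$, so
$$\mathbb P_U(V=\omega)^\alpha\le e^{C_2Md\log(1/\eta)}\,\mathbb E_Y\Gamma(\omega;Y,\xi).$$
Sum over $\omega$, average over $\xi$ and apply Lemma 5. Since $V$ determines $R$,
$$\mathbb E_\xi\sum_r\mathbb P_U(R=r)^\alpha\le\mathbb E_\xi\sum_\omega\mathbb P_U(V=\omega)^\alpha\le e^{C_2Md\log(1/\eta)}.$$
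We have $\log(1/\eta)\le C\log(2/\alpha)$ and $1/\lambda\le2$. The bound on $M$ in Lemma 3 now proves the theorem for a fixed supersample. Averaging the last display over $\tilde S$ proves it for every realizable distribution. $\square$

## D Proof of Theorem 4

Let $q\ge d$ be a large prime and let $\mathcal X=\mathbb F_q^2$. The concepts are the indicators of graphs of polynomials of degree less than $d$. By interpolation, any $d$ points with distinct first coordinates are shattered. Any $d$ distinct positive points determine the concept, so the VC dimension is exactly $d$.

Put $k=d-1$ and $\epsilon=k/(\alpha n)\le\alpha/10$. For a polynomial $g$, define $\mu_g$ as follows. With probability $\epsilon$, draw a uniform point of the graph of $g$, with label one. Otherwise draw a uniform point of $\mathbb F_q^2$, with its correct label.

Let $\mu'_g$ be the same mixture, except that the second component always has label zero. Extend the learner arbitrarily to nonrealizable samples. The two distributions are within $1/q$ in total variation, so their values of $\mathbb E2^{\lambda K}$ differ by at most $2^{n+1}n/q$.

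Draw $g$ uniformly and sample from $\mu'_g$. Condition on the seed and on a training sample with exactly $k$ positive labels. The negative examples carry no information about $g$. Hence $g(u)$ is uniform for each $u$ that is not the first coordinate of a positive training example.

At each of the at least $q(q-k)$ points with such a first coordinate, label one has posterior mean mass $\epsilon/q^2$. Label zero has mass $(1-\epsilon)/q^2\ge\epsilon/q^2$. Whatever the learner predicts, its posterior mean risk is therefore at least $\epsilon(1-k/q)$. By Jensen's inequality,
$$\mathbb E_g\mathbb E_{\mu'_g}2^{\lambda K}\ge\binom nk\epsilon^k(1-\epsilon)^n\Big[1+(2^\lambda-1)\epsilon(1-k/q)\Big]^n.\tag{10}$$

We have $\binom nk\epsilon^k\ge\alpha^{-k}$. Also $1-1.4\alpha\le2^\lambda-1\le1$, which gives
$$(1-\epsilon)\big(1+(2^\lambda-1)\epsilon\big)\ge1-1.5\alpha\epsilon\ge e^{-1.8\alpha\epsilon}.$$
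As $q\to\infty$, the right side of (10) thus tends to a limit of at least $\alpha^{-k}e^{-1.8k}$. For a sufficiently large $q$, chosen independently of the learner, some $g$ satisfies $\mathbb E_{\mu_g}2^{\lambda K}\ge\alpha^{-k}e^{-2k}$. Since entropy is nonnegative and $\lambda\le1$, Proposition 1 gives
$$H_\alpha(R\mid\tilde S,\xi)\ge(d-1)\big(\log(1/\alpha)-2\big).$$
This proves the theorem for $\alpha\le e^{-5}$.

For $\alpha>e^{-5}$, use the distribution from (3) on the same class. Proposition 1 and Jensen's inequality give
$$H_\alpha(R\mid\tilde S,\xi)\ge\mathbb E[K]\log2\ge\frac{(d-1)\log2}{8}\ge c\,d\log\frac2\alpha.\qquad\square$$
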